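# Minimax Rates for Incomplete Matrix Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incomplete matrix regression writes a noisy, partially observed matrix as the sum of sparse row-covariate effects, sparse column-covariate effects and a low-rank component. Fouda, Labbe and Oualkacha (2026) stated error bounds for the three components and left tighter bounds and lower bounds open. We show that their assumptions do not allow any estimator of the coefficients to beat the zero matrix in rate, and that their bound for the low-rank component fails as stated. Under a separation condition, with no assumption on singular values, we construct polynomial-time estimators that reduce the coefficient bounds by a factor of nearly the smaller matrix dimension. The low-rank component is estimated at the matrix completion rate, without a logarithm. We also prove lower bounds. For bounded coherence and known, comparable sampling probabilities, they match the upper bounds for all three components at every aspect ratio.

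## 1 Introduction

Matrix completion is often carried out with covariates on the rows and columns. In a rating matrix, for example, age may affect the ratings of a few movies, and genre may affect the ratings of a few users. Latent tastes explain the rest. The covariate effects can be interpreted only if they can be told apart from the latent factors, which may be weak and correlated with the covariates.

Fouda, Labbe and Oualkacha (2026), hereafter FLO, study this problem for an $n\times m$ matrix. If a fraction $\pi$ of the entries is observed and the row-covariate coefficient matrix has $s$ nonzero entries, their Theorem 1 bounds its squared Frobenius error by at least $s/\pi$. This does not decrease with $n$, although each coefficient enters about $\pi n$ observations.

This article makes three contributions. First, we find the minimax rates under FLO's assumptions. They show that an identifying condition is indispensable. Second, under such a condition, we improve all three parts of their theorem, still allowing unknown and unequal sampling probabilities. Third, for bounded coherence and uniform sampling, we show that the exact minimax rate for the coefficients is
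$$
\frac{s}{\pi}\left\{\frac{\log(em/s)}{n}+\sqrt{\frac{\log(em/s)}{nm}}\right\}.
$$
The first term is the rate when the latent component is known. The second is the cost of weak latent factors, and it dominates for tall matrices.

Section 2 contains the model, related work, estimators and results. Section 3 discusses what remains open. The proofs are in the appendices.

## 2 Proposed Method and Related Work

**Notation.** We write $\|A\|_F$, $\|A\|_*$ and $\|A\|_{\rm op}$ for the Frobenius, nuclear and operator norms. The quantities $\|A\|_0$, $\|A\|_1$ and $\|A\|_\infty$ are entrywise. The $j$-th column of $A$ is $A_j$, and $\|a\|$ is the Euclidean norm. For an estimator $\widehat A$ we put $\Delta A=\widehat A-A$. Throughout, $N=n+m$ and $\ell=\log N$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the numbers $b,\kappa,\sigma,\alpha$ introduced below.

### 2.1 The Model

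We observe $X\in\mathbb R^{n\times p}$, $Z\in\mathbb R^{q\times m}$, a mask $\Omega\in\{0,1\}^{n\times m}$ and
$$
Y=\Omega\circ(\Theta+\epsilon),\qquad \Theta=X\beta+\Gamma Z+M .
$$
The next three assumptions are those of FLO. The integers $r,s_\beta,s_\Gamma$ are positive, and $\max(r,p,q)<n\wedge m$.

**Assumption 1.** We have $\|X\|_\infty,\|Z\|_\infty\le1$, $X^\top X\succeq\kappa nI$ and $ZZ^\top\succeq\kappa mI$. Moreover, $\operatorname{rank}M\le r$, $\|\beta\|_0\le s_\beta$ and $\|\Gamma\|_0\le s_\Gamma$. The entries of $\beta,\Gamma,M,X\beta,\Gamma Z$ lie in $[-b,b]$.

**Assumption 2.** The errors are independent, and $\mathbb Ee^{t\epsilon_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$.

**Assumption 3.** The $\Omega_{ij}$ are independent Bernoulli$(\pi_{ij})$ variables, independent of $\epsilon$, with $0<\pi_{\min}\le\pi_{ij}\le\pi_{\max}\le 1$.

Put $\rho=\pi_{\max}/\pi_{\min}$, $\ell_\beta=\log(em/s_\beta)$ and $\ell_\Gamma=\log(en/s_\Gamma)$.

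### 2.2 Related Work

FLO minimize, under entrywise constraints,
$$
\tfrac12\|\Omega\circ(Y-X\beta'-\Gamma'Z-M')\|_F^2+\lambda_m\|M'\|_*+\lambda_\beta\|\beta'\|_1+\lambda_\Gamma\|\Gamma'\|_1. \tag{1}
$$
In Frobenius norm, parts (i) and (iii) of their Theorem 1 read
$$
\|\Delta\beta\|_F^2\lesssim\frac{s_\beta}{\pi_{\min}}\Big(1+\sqrt{\frac{\ell}{n}}\Big)+\frac{\rho\,pm}{\pi_{\min}(n\wedge m)},
\qquad
\|\Delta M\|_F^2\lesssim\frac{r(\|X\|_{\rm op}^2+\|Z\|_{\rm op}^2)}{\pi_{\min}^2}+\frac{\rho\,rN\ell}{\pi_{\min}}. \tag{2}
$$
Part (ii) is the analogue of (i) for $\Gamma$. The earlier dictionary model of Robin et al. (2018), specialized to row covariates, gives leading terms $s_\beta\ell/\pi$ and $(rN+ns_\beta)\ell/\pi$.

Mao, Chen and Wong (2019) identify row-covariate effects by imposing $X^\top M=0$. Ma et al. (2025) obtain entrywise normal limits in a factor model with row covariates. Agarwal, Choi and Yuan (2026) allow covariates on both sides, but their target is the sum of the components. Without covariates, logarithm-free rates are known (Klopp, 2015; Liu and Weng, 2024).

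**Remark 1.** We borrow several ideas.

- Incoherence and transversality conditions for sparse plus low-rank models go back to Chandrasekaran et al. (2011) and, for column sparsity, Xu, Caramanis and Sanghavi (2012). Proposition 1 follows the non-identifiability arguments of Agarwal, Negahban and Wainwright (2012) and Klopp, Lounici and Tsybakov (2017).
- Sun, Zhang and Owen (2012) and Wang et al. (2017) use robust regression to separate sparse effects from latent factors in complete data.
- Debiasing with optimized weights appears in Javanmard and Montanari (2014) and Arkhangelsky et al. (2021). Armstrong, Weidner and Zeleneev (2022) use it for a common panel coefficient under weak factors, a setting in which Zhu (2019) proves lower bounds.
- Imbens, Kallus and Mao (2021) use some columns as instruments for others. The scale $\sqrt{nm}$ is familiar from one-sided subspace estimation (Cai and Zhang, 2018).

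### 2.3 Inference Process

The procedures use $s_\beta,s_\Gamma,\pi_{\min},\pi_{\max}$, the fixed constants, and a coherence parameter $d$ defined in Assumption 4. They do not use $r$. Below, $C_1$ and $C_2$ are sufficiently large constants.

**Initial fit.** Let $(\widetilde\beta,\widetilde\Gamma,\widetilde M)$ minimize (1) subject to $\|X\beta'+\Gamma'Z+M'\|_\infty\le3b$, with
$$
\lambda_m=C_1\sqrt{\pi_{\max}N},\qquad\lambda_\beta=2\lambda_m\sqrt{dn/m},\qquad\lambda_\Gamma=2\lambda_m\sqrt{dm/n}.
$$
Let $\widetilde\Theta$ be the fitted matrix. Let $\widetilde\Theta^{(j)}$ be the same $n\times m$ fit with column $j$ treated as unobserved.

The later steps use a Huber-type norm. With $h=2\sqrt{d/m}$, define
$$
\|F\|_\sharp=\max\big\{\langle F,F'\rangle:\ \|F'\|_F\le1,\ \max_j\|F'_j\|\le h\big\}\le\|F\|_F .
$$

**Estimating $M$.** Minimize $\|T\widetilde\Theta-\Lambda Z\|_\sharp$ over $\Lambda\in\mathbb R^{n\times q}$ and $T\in\mathbb R^{n\times n}$, subject to $TX=X$ and $\|T\|_{\rm op}\le1/\alpha$. The resulting matrix $F_x=\widehat T\widetilde\Theta-\widehat\Lambda Z$ estimates $X\beta$. The transposed problem gives an estimate $F_z$ of $\Gamma Z$. Let $\widehat M$ be $\widetilde\Theta-F_x-F_z$, clipped entrywise to $[-b,b]$.

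**Estimating $\beta$ and $\Gamma$.** Put $R^2=2/(\alpha^2\kappa\pi_{\min}n)$. For each $(k,j)$, minimize $\|a^\top\widetilde\Theta^{(j)}-\phi^\top Z\|_\sharp$ over $\phi\in\mathbb R^q$ and $a\in\mathbb R^n$, subject to
$$
a_i=0\text{ if }\Omega_{ij}=0,\qquad X^\top a=e_k,\qquad\|a\|\le R,\qquad\|a\|_\infty\le R/\ell. \tag{3}
$$
Set $\check\beta_{kj}=\widehat a^\top Y_j-\widehat\phi^\top Z_j$. Obtain $\widehat\beta$ by keeping the $s_\beta$ entries of $\check\beta$ that are largest in absolute value and clipping them to $[-b,b]$. The transposed problem gives $\check\Gamma$ and $\widehat\Gamma$.

**A variant for unbalanced matrices.** If the $\pi_{ij}$ are known, put $W_{ij}=Y_{ij}/\pi_{ij}$. Assign the columns independently and uniformly to three groups $J_1,J_2,J_3$, and write $A_{(t)}$ for the columns of $A$ in $J_t$. Let
$$
\tau=\sqrt{nm(d+\ell_\beta)/d},\qquad R'=C_2\sqrt{1/n+1/\tau}.
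$$
For each $k$, minimize $\|a^\top W_{(2)}-\phi^\top Z_{(2)}\|_\sharp$ subject to
$$
a\in\operatorname{col}[X,W_{(1)}],\qquad X^\top a=e_k,\qquad\|a\|\le R',\qquad\|a\|_\infty\le R'\sqrt{d\ell/n}. \tag{4}
$$
For $j\in J_3$, estimate $\beta_{kj}$ by $\widehat a^\top W_j-\widehat\phi^\top Z_j$. Rotate the groups to cover all columns, then threshold and clip as before. Call the result $\widehat\beta^\circ$, and define $\widehat\Gamma^\circ$ by transposition.

All these programs are convex. Ties are broken by minimum norm. If (3) or (4) is infeasible, we take $(\widehat a,\widehat\phi)=0$.

### 2.4 Upper and Lower Bounds on the Estimation Errors

We first determine what FLO's assumptions permit.

**Proposition 1.** *Fix $X,Z$ and $(\pi_{ij})$ as in Assumptions 1 and 3, with $\pi_{\min}\asymp\pi_{\max}=\pi\ge\ell/N$. With suprema over all parameters and errors allowed by Assumptions 1 and 2,*
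$$
\inf\sup\mathbb E\|\Delta\beta\|_F^2\asymp s_\beta\wedge m,\qquad\inf\sup\mathbb E\|\Delta\Gamma\|_F^2\asymp s_\Gamma\wedge n,
$$
$$
\inf\sup\mathbb E\|\Delta M\|_F^2\asymp nm\wedge\Big(\frac{rN}{\pi}+ns_\beta+ms_\Gamma\Big).
$$
*The zero estimator attains the first two rates.*

**Remark 2.** The second bound in (2) cannot hold under Assumptions 1–3 alone. Take $n=m$, $X=Z^\top=\mathbf 1_n$ and $\pi=1$, and let $\beta$ consist of $\lceil\sqrt n\rceil$ ones and otherwise zeros. Both triples $\pm(\beta,0,-X\beta)$ give $\Theta=0$. For any estimator, one of them therefore has $\|\Delta M\|_F^2\ge n^{3/2}$ with probability at least $1/2$, whereas (2) asserts order $n\log n$. FLO's proof needs $\lambda_m$ to dominate $\|\Omega\circ X\Delta\beta\|_{\rm op}$, and this norm is not controlled by $\|X\|_{\rm op}\|\Delta\beta\|_\infty$.

We therefore add an identifying condition. Let $\mathcal U$ be the span of the columns of $X$ and $M$, and $\mathcal V$ the span of the rows of $Z$ and $M$. Let $P$ and $Q$ be the orthogonal projectors onto the column and row spaces of $M$, and put $P^\perp=I-P$, $Q^\perp=I-Q$.

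**Assumption 4 (separation).** For some $d\ge1$ and a constant $\alpha\in(0,1/2]$:

(a) $\|u\|_\infty^2\le(d/n)\|u\|^2$ on $\mathcal U$, and $\|v\|_\infty^2\le(d/m)\|v\|^2$ on $\mathcal V$;

(b) $\|P^\perp u\|\ge\alpha\|u\|$ on $\operatorname{col}X$, and $\|Q^\perp v\|\ge\alpha\|v\|$ on $\operatorname{row}Z$.

**Assumption 5.** For a sufficiently small constant $c_0$ and a sufficiently large constant $C_0$,
$$
s_\beta\le c_0m/d,\qquad s_\Gamma\le c_0n/d,\qquad\pi_{\min}(n\wedge m)\ge C_0d\ell^2 .
$$

Part (a) is the usual incoherence condition. It implies $\dim\mathcal U,\dim\mathcal V\le d$. Part (b) allows any correlation between covariates and factors that is bounded away from one. The singular values of $M$ are not bounded below.

**Theorem 1.** *Under Assumptions 1–5, with the $\pi_{ij}$ unknown,*
$$
\begin{aligned}
(i)&\quad\mathbb E\|\widehat\beta-\beta\|_F^2\lesssim\frac{s_\beta}{\pi_{\min}}\Big(\frac{\ell_\beta}{n}+\frac{\rho^2dr}{n\wedge m}\Big),\\
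(ii)&\quad\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\lesssim\frac{s_\Gamma}{\pi_{\min}}\Big(\frac{\ell_\Gamma}{m}+\frac{\rho^2dr}{n\wedge m}\Big),\\
(iii)&\quad\mathbb E\|\widehat M-M\|_F^2+\mathbb E\|\widetilde\Theta-\Theta\|_F^2\lesssim\frac{\rho\,rN}{\pi_{\min}}.
\end{aligned}
$$
*With probability at least $1-N^{-1}$, these bounds hold without the expectations when $\ell_\beta,\ell_\Gamma$ are replaced by $\ell$. On the same event,*
$$
\|\check\beta-\beta\|_\infty^2\lesssim\frac1{\pi_{\min}}\Big(\frac{\ell}{n}+\frac{\rho^2dr}{n\wedge m}\Big),\qquad\|\widetilde M-M\|_F^2\lesssim\frac{\rho\,r^2N}{\pi_{\min}}.
$$

**Theorem 2.** *Suppose in addition that the $\pi_{ij}$ are known and $d^2\ell\lesssim\pi_{\min}(n\wedge m)$. Then*
$$
\mathbb E\|\widehat\beta^\circ-\beta\|_F^2\lesssim\frac{s_\beta}{\pi_{\min}}\left(\frac{d+\ell_\beta}{n}+\sqrt{\frac{d(d+\ell_\beta)}{nm}}\right).
$$
*The same bound holds for $\widehat\Gamma^\circ$, with $(s_\Gamma,\ell_\Gamma,m,n)$ in place of $(s_\beta,\ell_\beta,n,m)$.*

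**Theorem 3.** *Fix any $X,Z$ and $(\pi_{ij})$ as in Assumptions 1 and 3, and let the errors be $\mathcal N(0,\sigma^2)$. Suppose that Assumption 5 holds and $d\ge40\max(r,p,q)/\kappa$. With suprema over the parameters satisfying Assumptions 1 and 4,*
$$
\inf\sup\mathbb E\|\Delta\beta\|_F^2\gtrsim\frac{s_\beta}{\pi_{\max}}\left(\frac{\ell_\beta}{n}+\sqrt{\frac{d\,\ell_\beta}{nm}}\right),\qquad\inf\sup\mathbb E\|\Delta M\|_F^2\gtrsim\frac{rN}{\pi_{\max}}.
$$
*The transposed bound holds for $\Gamma$.*

**Remark 3.** Let $\rho\asymp1$.

- Theorem 1(iii) is minimax optimal for all admissible $r,p,q$. It removes both the logarithm and the $\pi_{\min}^{-2}$ term from (2). For bounded rank, the retuned minimizer of (1) is already optimal for $M$.
- Theorem 1(i) is optimal when $drN\lesssim m\ell_\beta$. For $n\asymp m$ and bounded $d$, it improves (2) by a factor of at least order $n/\ell_\beta$.
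- Theorem 2 is optimal at every aspect ratio when $d\lesssim\ell_\beta$, and in particular for bounded $d$. Its extra sample size condition then follows from Assumption 5.
- The sparsity range in Assumption 5 is sharp up to a constant. Once $s_\beta\ge\lceil4m/d\rceil$, Assumption 4 no longer identifies $\beta$ (Appendix D).
- Even if Assumptions 4 and 5 fail, $\|\widehat\beta-\beta\|_F^2\le8b^2s_\beta$ always holds. The coefficient guarantee is thus never of larger order than (2).

## 3 Discussion

Under separation, each sparse effect in a balanced matrix of bounded coherence can be estimated at the rate that would be available if the latent component were known. In tall matrices, weak factors impose the additional cost identified by Theorems 2 and 3.

Two gaps remain for the coefficients. When $d\gg\ell_\beta$, Theorems 2 and 3 do not match in $d$. When $n/m\gg\ell_\beta$, our optimal procedure needs the sampling probabilities, and we do not know whether this is necessary. We have not addressed data-driven tuning or numerical performance.

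## Appendix A. Proof of Theorem 1

An event holds *with high probability* (w.h.p.) if it fails with probability $O(N^{-K})$, where $K$ can be made any prescribed number by adjusting constants. Union bounds over polynomially many events are implicit. Our final estimators are bounded, so such failure events are negligible in expectation.

We use the matrix Chernoff inequality in the following form (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite matrices of dimension at most $N$ and norm at most $L_0$, with $\mu_-I\preceq\mathbb ES\preceq\mu_+I$. Then w.h.p. $\|S\|_{\rm op}\le\frac32\mu_++CL_0\ell$. If $\mu_-\ge CL_0\ell$, then also $S\succeq\frac34\mu_-I$ w.h.p.

Let $U$ be an orthonormal basis matrix of $\mathcal U$, and put $O_j=\operatorname{diag}(\Omega_j)$. The rows of $U$ have squared norm at most $d/n$. Hence w.h.p.
$$
\tfrac12\pi_{\min}I\preceq U^\top O_jU\preceq2\pi_{\max}I\quad\text{for all }j. \tag{5}
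$$

Let $G=\Omega\circ g$, where $g$ is an independent standard Gaussian matrix. The next four lemmas are proved in Appendix B.

**Lemma 1.** *Let $(H_t,\Phi_t)$ be a deterministic family with $\|H_t\|_\infty\le6b$ and $\Phi_t\ge0$. Suppose that w.h.p. $\langle G,H_t\rangle\le\Phi_t$ for all $t$. Then*
$$
\mathcal R=\sup_t\Big\{\langle\Omega\circ\epsilon,H_t\rangle+\tfrac14\sum_{ij}(\pi_{ij}-\Omega_{ij})H_{t,ij}^2-(6\sigma+36b)\Phi_t\Big\}_+
$$
*satisfies $\mathbb E\mathcal R\lesssim1$, and $\mathcal R\le1$ w.h.p.*

**Lemma 2.** *If $\pi_{\max}N\ge\ell$, then $\|G\|_{\rm op}\lesssim\sqrt{\pi_{\max}N}$ w.h.p. Under Assumptions 4 and 5, w.h.p. every $n\times m$ matrix $A$ with columns in $\mathcal U$ satisfies*
$$
\langle G,A\rangle\lesssim\sqrt{\pi_{\max}d}\,\sum_j\|A_j\|+\sqrt{\pi_{\max}N}\,\|A\|_F .
$$
*The transposed statement also holds.*

Lemmas 1 and 2 remain valid when some of the $\pi_{ij}$ are replaced by zero.

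**Lemma 3.** *Let $S$ have at most $1/(8h^2)$ nonzero columns, and suppose $\max_j\|V_j\|\le h\|V\|_F$. If $\|S+V+H\|_\sharp\le\|S+V_0+H_0\|_\sharp$, then*
$$
\|V\|_F\le2\big(\|V_0\|_F+\|H\|_\sharp+\|H_0\|_\sharp\big).
$$

**Lemma 4.** *Suppose $\check\beta-\beta=V+\xi$, where $\|V\|_\infty\le b_*$ w.h.p. and $\mathbb P(|\xi_{kj}|>\varsigma\sqrt x)\le2e^{-x}$ for $0\le x\le10\ell$. Then thresholding and clipping give*
$$
\mathbb E\|\widehat\beta-\beta\|_F^2\lesssim s_\beta\{b_*^2+\varsigma^2(\ell_\beta+\log p)+N^{-2}\}.
$$
*Moreover, $\|\widehat\beta-\beta\|_F^2\le8s_\beta\|\check\beta-\beta\|_\infty^2$ always holds.*

We take $c_0\le\alpha^2\kappa/256$. Since $\kappa\le1$, this gives $s_\beta h^2\le1/8$. Any matrix with rows in $\mathcal V$ satisfies the condition on $V$ in Lemma 3.

### A.1 Upper Bound for the Initial Fit

For a feasible point $(\beta+\delta,\Gamma+\gamma,M+D)$, define
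$$
H=X\delta+\gamma Z+D,\qquad y=\|P^\perp DQ^\perp\|_*,\qquad w_1=\sqrt{dn/m}\,\|\delta\|_1,\qquad w_2=\sqrt{dm/n}\,\|\gamma\|_1,
$$
and put $w=w_1+w_2$ and $\Psi=\sqrt r\|H\|_F+y+w$. Note that $\|H\|_\infty\le6b$.

**Separating the components.** The columns of $X$ have norm at most $\sqrt n$, and $\|Qe_j\|\le\sqrt{d/m}$. Expanding $\delta$ entrywise, and arguing symmetrically for $\gamma$, gives
$$
\|X\delta Q\|_*\le w_1,\qquad\|P\gamma Z\|_*\le w_2. \tag{6}
$$
Let $A'=P^\perp X\delta$ and $A''=\gamma ZQ^\perp$. By (6),
$$
\|P^\perp HQ^\perp-A'-A''\|_*\le y+w. \tag{7}
$$
By Assumption 4(a), the entries of $P^\perp X$ and $ZQ^\perp$ are at most $\sqrt d$ in absolute value. Thus $|\langle A',A''\rangle|\le d\|\delta\|_1\|\gamma\|_1=w_1w_2$. Also $\|A'+A''\|_F\le\Psi$ by (7). It follows that $\|A'\|_F^2+\|A''\|_F^2\le\Psi^2+w^2/2$. With Assumption 4(b), this yields
$$
\alpha\big(\|X\delta\|_F+\|\gamma Z\|_F\big)\le\|A'\|_F+\|A''\|_F\le2\Psi. \tag{8}
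$$

**The penalty.** Discarding off-diagonal blocks does not increase the nuclear norm. Hence, by (6),
$$
\|M+D\|_*-\|M\|_*\ge y-\|PDQ\|_*\ge y-\sqrt r\|H\|_F-w .
$$
Next, $\|\beta+\delta\|_1-\|\beta\|_1\ge\|\delta\|_1-2\sqrt{s_\beta}\|\delta\|_F$, and similarly for $\Gamma$. Assumptions 1 and 5 and (8) give
$$
4\sqrt{dns_\beta/m}\,\|\delta\|_F+4\sqrt{dms_\Gamma/n}\,\|\gamma\|_F\le4\sqrt{c_0/\kappa}\,\big(\|X\delta\|_F+\|\gamma Z\|_F\big)\le\Psi/2 .
$$
The penalty in (1) therefore exceeds its value at the truth by at least
$$
\lambda_m\big(y+w-\sqrt r\|H\|_F-\Psi/2\big)=\lambda_m\big(\Psi/2-2\sqrt r\|H\|_F\big). \tag{9}
$$

**The stochastic term.** The matrix $H-P^\perp HQ^\perp$ has rank at most $2r$ and Frobenius norm at most $\|H\|_F$. With (7), this gives $\|H-A'-A''\|_*\le\sqrt2\,\Psi$. The columns of $A'$ lie in $\mathcal U$, and $\sqrt d\sum_j\|A'_j\|\le\sqrt m\,w_1$. The transposed facts hold for $A''$. Lemma 2 and (8) now show that w.h.p., uniformly over feasible points,
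$$
\langle G,H\rangle\lesssim\sqrt{\pi_{\max}N}\,\Psi .
$$

Compare the objective at the minimizer with its value at the truth, and apply (9) and Lemma 1. For $C_1$ large, the minimizer satisfies w.h.p.
$$
\tfrac14\sum_{ij}\pi_{ij}H_{ij}^2+\tfrac14\lambda_m\Psi\le2\lambda_m\sqrt r\|H\|_F+1. \tag{10}
$$
The same argument applies when one column has its probabilities set to zero. In either case, the sum in (10) is at least $\pi_{\min}(\|H\|_F^2-36b^2n)$. Hence w.h.p.
$$
\|\widetilde\Theta-\Theta\|_F^2\vee\max_j\|\widetilde\Theta^{(j)}-\Theta\|_F^2\le\eta^2:=C\rho\,rN/\pi_{\min}. \tag{11}
$$
Finally, (10) gives $\Psi\lesssim\sqrt r\,\eta$, and (8) gives $\|D\|_F\lesssim\Psi$. This proves the bound on $\widetilde M$.

### A.2 Upper Bound for $\Delta M$

Write $L=\Gamma Z+M$, whose rows lie in $\mathcal V$. Define $B=(X^\top P^\perp X)^{-1}X^\top P^\perp$. Since $P^\perp XB$ is an orthogonal projector, Assumptions 1 and 4(b) imply
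$$
BX=I,\qquad BM=0,\qquad\|XB\|_{\rm op}\le1/\alpha,\qquad\|B\|_{\rm op}\le1/(\alpha\sqrt{\kappa n}). \tag{12}
$$
With $H=\widetilde\Theta-\Theta$, every feasible $(T,\Lambda)$ satisfies
$$
T\widetilde\Theta-\Lambda Z=X\beta+(TL-\Lambda Z)+TH .
$$
The first term has at most $s_\beta$ nonzero columns. The second has rows in $\mathcal V$, and it vanishes at the feasible point $(XB,XB\Gamma)$. Lemma 3 and (11) give $\|\widehat TL-\widehat\Lambda Z\|_F\le4\eta/\alpha$, so $\|F_x-X\beta\|_F\le5\eta/\alpha$. The same bound holds for $F_z-\Gamma Z$. Thus $\|\widehat M-M\|_F\le(1+10/\alpha)\eta$ w.h.p., which proves (iii).

### A.3 Upper Bounds for $\Delta\beta$ and $\Delta\Gamma$

Fix $(k,j)$, and put $a_*=B^\top e_k\in\mathcal U$. On the event (5), define
$$
a_0=O_jU(U^\top O_jU)^{-1}U^\top a_* .
$$
Then $U^\top a_0=U^\top a_*$, so $X^\top a_0=e_k$ and $a_0^\top M=0$. By (5), (12) and Assumption 5,
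$$
\|a_0\|^2\le2\|a_*\|^2/\pi_{\min}\le R^2,\qquad\|a_0\|_\infty\le2\sqrt{d/n}\,\|a_*\|/\pi_{\min}\le R/\ell .
$$
So $a_0$ satisfies (3).

Let $H=\widetilde\Theta^{(j)}-\Theta$, which is independent of $(\Omega_j,\epsilon_j)$. Let $\chi_i\le6b\sqrt m$ be the norm of its $i$-th row. Put
$$
\omega^2=\pi_{\max}\eta^2\gtrsim N,\qquad\psi_i=\chi_i\min(\chi_i,\omega/\ell)\lesssim\omega^2/\ell .
$$
When $\|H\|_F\le\eta$, we have $\sum_i\pi_{ij}\psi_i\le\omega^2$. Chernoff's inequality, conditionally on $H$, gives $\sum_i\Omega_{ij}\psi_i\lesssim\omega^2$ w.h.p. Split the rows according to whether $\chi_i\le\omega/\ell$. Every $a$ satisfying (3) then obeys
$$
\|a^\top H\|\le\sum_i|a_i|\chi_i\le R\Big(\sum_i\Omega_{ij}\psi_i\Big)^{1/2}+\frac R\ell\cdot\frac\ell\omega\sum_i\Omega_{ij}\psi_i\lesssim R\omega .
$$

For such $a$,
$$
a^\top\widetilde\Theta^{(j)}-\phi^\top Z=e_k^\top\beta+(a^\top L-\phi^\top Z)+a^\top H .
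$$
The middle term lies in $\mathcal V$ and vanishes at $(a_0,\Gamma^\top a_0)$. By Lemma 3, its value $\widehat v$ at the minimizer satisfies $\|\widehat v\|\lesssim R\omega$ w.h.p. Since $\widehat a$ is supported on observed entries,
$$
\check\beta_{kj}-\beta_{kj}=\widehat v_j+\widehat a^\top\epsilon_j,\qquad\widehat v_j^2\le\frac dm\|\widehat v\|^2\lesssim\frac{\rho^2dr}{\pi_{\min}(n\wedge m)} .
$$
The weights are independent of $\epsilon_j$, so $\widehat a^\top\epsilon_j$ is $\sigma R$-sub-Gaussian. Lemma 4 and $\log p\le d$ prove (i). A union bound gives the entrywise bound, and with it the high-probability form of (i). Transposition gives (ii). ∎

## Appendix B. Proofs of the Lemmas in Appendix A

**Proof of Lemma 1.** Let $\xi$ be $1$-sub-Gaussian and $g_0$ standard normal. For $u\ge0$,
$$
\mathbb E(\pm\xi-u)_+\le\int_u^\infty e^{-x^2/2}\,dx\le\mathbb E(6g_0-u)_+ .
$$
Indeed, for $u\le1$ the integral is below $1.26$ and the right side exceeds $1.39$. For $u\ge1$ the right side is at least $5\,\mathbb P(g_0>u)$, which exceeds the integral. Both variables are centered, so $\mathbb Ef(\xi)\le\mathbb Ef(6g_0)$ for every convex $f$.

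Add the pair $(0,0)$ to the family, and put $\mathcal E=\mathbb E\sup_t\{\langle G,H_t\rangle-\Phi_t\}$. Applying the comparison one coordinate at a time gives
$$
\mathbb E\sup_t\{\langle\Omega\circ\epsilon,H_t\rangle-6\sigma\Phi_t\}\le6\sigma\mathcal E .
$$

For the quadratic term, let $\varepsilon$ be a matrix of independent signs. The map $x\mapsto x^2/2$ is $6b$-Lipschitz on $[-6b,6b]$, and the Rademacher contraction inequality allows an arbitrary offset (Meir and Zhang, 2003, Theorem 7). Symmetrization, contraction and the same comparison give
$$
\begin{aligned}
\mathbb E\sup_t\Big\{\tfrac14\sum(\pi_{ij}-\Omega_{ij})H_{t,ij}^2-36b\Phi_t\Big\}
&\le\mathbb E\sup_t\Big\{\tfrac12\sum\varepsilon_{ij}\Omega_{ij}H_{t,ij}^2-36b\Phi_t\Big\}\\
&\le\mathbb E\sup_t\{6b\langle\Omega\circ\varepsilon,H_t\rangle-36b\Phi_t\}\le36b\,\mathcal E .
\end{aligned}
$$
If the event in the hypothesis fails with probability $\delta_0$, Cauchy–Schwarz gives $\mathcal E\le6b\,nm\sqrt{\delta_0}$. Markov's inequality finishes the proof. ∎

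**Proof of Lemma 2.** Let $d_\Omega$ be the largest row or column sum of $\Omega$. By Chernoff's inequality, $d_\Omega\lesssim\pi_{\max}N$ w.h.p. Theorem 3.1 of Bandeira and van Handel (2016) gives $\mathbb E(\|G\|_{\rm op}\mid\Omega)\lesssim\sqrt{d_\Omega}+\sqrt\ell$. Gaussian concentration proves the first claim.

For the second, condition on a mask satisfying the upper bound in (5). Put
$$
f_j=\big(\|U^\top G_j\|-\sqrt{2\pi_{\max}d}\big)_+ .
$$
The variable $\|U^\top G_j\|$ has mean at most $\sqrt{2\pi_{\max}d}$ and is $\sqrt{2\pi_{\max}}$-Lipschitz in $g_j$. The Gaussian Poincaré inequality gives $\mathbb Ef_j^2\le2\pi_{\max}$. The norm $\|f\|$ is also $\sqrt{2\pi_{\max}}$-Lipschitz in $g$, so $\|f\|\lesssim\sqrt{\pi_{\max}N}$ w.h.p. Now use $\langle G,A\rangle\le\sum_j(\sqrt{2\pi_{\max}d}+f_j)\|A_j\|$ and Cauchy–Schwarz. ∎

**Proof of Lemma 3.** Assume $V\ne0$. Set $F'_j=hS_j/\|S_j\|$ if $S_j\ne0$, and $F'_j=\sqrt{7/8}\,V_j/\|V\|_F$ otherwise. This matrix is admissible in the definition of $\|\cdot\|_\sharp$. It satisfies
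$$
\langle S,F'\rangle=h\sum_j\|S_j\|\ge\|S\|_\sharp,\qquad\langle V,F'\rangle\ge\{(7/8)^{3/2}-1/8\}\|V\|_F\ge\tfrac12\|V\|_F .
$$
Thus $\|S+V\|_\sharp\ge\|S\|_\sharp+\frac12\|V\|_F$. The triangle inequality gives the claim. ∎

**Proof of Lemma 4.** Let $I$ be the union of the true and selected supports, so $|I|\le2s_\beta$. The thresholded matrix is a best $s_\beta$-term approximation to $\check\beta_I$, and clipping cannot increase the error. Therefore $\|\widehat\beta-\beta\|_F\le2\|(\check\beta-\beta)_I\|_F$, which proves the last assertion.

Outside an event of probability $O(N^{-2})$, we have $\|V\|_\infty\le b_*$ and $\|\xi\|_\infty^2\le10\ell\varsigma^2$. In that case, with $x_0=\ell_\beta+\log p$,
$$
\|\xi_I\|_F^2\le2s_\beta\varsigma^2x_0+\sum_{kj}\big(\min(\xi_{kj}^2,10\ell\varsigma^2)-\varsigma^2x_0\big)_+ .
$$
The sum has expectation at most $2pm\varsigma^2e^{-x_0}\le s_\beta\varsigma^2$. On the exceptional event, the loss is at most $8b^2s_\beta$. ∎

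## Appendix C. Proof of Theorem 2

Write $\pi=\pi_{\min}$ and $E=W-\Theta$. The entries of $E$ are independent and centered, with $\mathbb E|E_{ij}|^l\le l!\,C^l\pi^{1-l}$ for $l\ge2$. For fixed $k_1\times k_2$ matrices $F_{ij}$, Bernstein's inequality (Tropp, 2012, Theorem 6.2) gives, with probability at least $1-(k_1+k_2)e^{-x}$,
$$
\Big\|\sum E_{ij}F_{ij}\Big\|_{\rm op}\lesssim\sqrt{\frac x\pi\Big(\Big\|\sum F_{ij}F_{ij}^\top\Big\|_{\rm op}\vee\Big\|\sum F_{ij}^\top F_{ij}\Big\|_{\rm op}\Big)}+\frac x\pi\max\|F_{ij}\|_{\rm op}. \tag{13}
$$
By matrix Chernoff, w.h.p. the partition satisfies
$$
\|v\|\le2\|v_{(t)}\|,\quad\text{and hence}\quad\|v\|_\infty\le h\|v_{(t)}\|,\qquad v\in\mathcal V,\ t=1,2,3. \tag{14}
$$
Condition on such a partition, and fix $k$.

### C.1 Existence of Good Weights

Let $Q_1$ project onto the orthogonal complement of $\operatorname{row}Z_{(1)}$ within $\{v_{(1)}:v\in\mathcal V\}$. Its rank is at most $d$, and $\|Q_1e_j\|\le h$. By (13) and $\ell\le\pi m$, w.h.p.
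$$
\|U^\top E_{(1)}Q_1\|_{\rm op}\vee\max_i\|e_i^\top E_{(1)}Q_1\|\lesssim\sqrt{d\ell/\pi}. \tag{15}
$$
The rows of $E_{(1)}Q_1$ are independent, with second moment matrices at most $(C/\pi)I$. Apply matrix Chernoff to their outer products, discarding any row that violates (15). This gives w.h.p.
$$
\|E_{(1)}Q_1\|_{\rm op}^2\lesssim(n+d\ell^2)/\pi\lesssim n/\pi. \tag{16}
$$

Let $P_X$ project onto $\operatorname{col}X$, and put $\Pi=UU^\top-P_X$. Recall that $a_*=B^\top e_k\in\mathcal U$ has norm $O(n^{-1/2})$. Define
$$
F=\Pi W_{(1)}Q_1=\Pi(M_{(1)}+E_{(1)})Q_1,\qquad z=F^\top\big(FF^\top+(\tau/\pi)I\big)^{-1}\Pi a_*,\qquad u=\Pi a_*-Fz .
$$
Then $z=Q_1z$ and $u=\Pi u$. The singular value decomposition of $F$ shows that
$$
\|z\|\le\sqrt{\pi/\tau}\,\|a_*\|,\qquad\|u\|\le\|a_*\|,\qquad\|u^\top F\|\le\sqrt{\tau/\pi}\,\|a_*\|. \tag{17}
$$
Since $Z_{(1)}z=0$, we have $\Theta_{(1)}z\in\mathcal U$. Consequently
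$$
a_0:=P_Xa_*+(I-P_X)W_{(1)}z=a_*-u+(I-UU^\top)E_{(1)}z .
$$

The first expression shows that $a_0\in\operatorname{col}[X,W_{(1)}]$ and $X^\top a_0=e_k$. By (15)–(17),
$$
\|E_{(1)}z\|\lesssim\tau^{-1/2},\qquad\|E_{(1)}z\|_\infty\lesssim\sqrt{d\ell/(n\tau)} .
$$
The vector $a_0-E_{(1)}z$ lies in $\mathcal U$ and has norm $O(n^{-1/2}+\tau^{-1/2})$. By Assumption 4(a), $a_0$ therefore satisfies (4) when $C_2$ is large.

The second expression gives $a_0^\top M=-u^\top M$. Using (15), (17) and $d\ell\le\tau$,
$$
\|a_0^\top M_{(1)}Q_1\|\le\|u^\top F\|+\|u^\top E_{(1)}Q_1\|\lesssim\sqrt{\tau/(\pi n)} .
$$
By the definition of $Q_1$, there is a $\phi_0$ such that $v_0=a_0^\top L-\phi_0^\top Z\in\mathcal V$ equals $a_0^\top M_{(1)}Q_1$ on $J_1$. Then (14) gives
$$
\|v_0\|^2\lesssim\tau/(\pi n). \tag{18}
$$

### C.2 Error of the Fitted Weights

Condition on $W_{(1)}$. Let $\mathcal K$ be the set defined by (4) without the constraint $X^\top a=e_k$. Let $\mathcal K'=\{y\in\mathbb R^{J_2}:\|y\|\le1,\ \|y\|_\infty\le h\}$. These are symmetric convex bodies of dimensions at most $2m$ and $m$. In their own norms, they have $1/4$-nets of sizes at most $9^{2m}$ and $9^m$.

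The supremum of $a^\top E_{(2)}y$ over $\mathcal K\times\mathcal K'$ is at most twice its maximum over the nets. Apply the scalar case of (13) with $x=Cm$. Since $d^2\ell\lesssim\pi n$, w.h.p.
$$
\sup_{a\in\mathcal K}\|a^\top E_{(2)}\|_\sharp\lesssim R'\sqrt{m/\pi}+R'\sqrt{d\ell/n}\;hm/\pi\lesssim R'\sqrt{m/\pi}. \tag{19}
$$

Put $\widehat v=\widehat a^\top L-\widehat\phi^\top Z\in\mathcal V$. Apply Lemma 3 on $J_2$, with $(a_0,\phi_0)$ as the competitor. By (14), (18) and (19), w.h.p.
$$
\|\widehat v\|_\infty^2\le h^2\|\widehat v_{(2)}\|^2\lesssim\frac{d\tau}{\pi nm}+\frac{dR'^2}{\pi}.
$$
For $j\in J_3$, the error before thresholding is $\widehat v_j+\widehat a^\top E_j$, and $\widehat a$ is independent of $E_j$. By (4), (13) and $d\ell^2\le\pi n$, the second term satisfies the tail condition of Lemma 4 with $\varsigma^2\asymp R'^2/\pi$. That lemma and $\log p\le d$ give
$$
\mathbb E\|\widehat\beta^\circ-\beta\|_F^2\lesssim\frac{s_\beta}{\pi}\Big\{\frac{d\tau}{nm}+(d+\ell_\beta)\Big(\frac1n+\frac1\tau\Big)\Big\}.
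$$
Substituting the value of $\tau$ proves the theorem. ∎

## Appendix D. Proof of Theorem 3

Write $\pi=\pi_{\max}$ and $s=s_\beta$, and let $c$ be a small constant. Throughout, $\Gamma=0$.

We use Fano's inequality in its distance form (Duchi and Wainwright, 2013). Let $\zeta$ be uniform on a finite set, and suppose every Euclidean ball of squared radius $r_0$ has prior mass at most $e^{-A}$. Then for any estimator and any reference law $\mathbb P_0$,
$$
\mathbb P(\|\widehat\zeta-\zeta\|^2\le r_0)\le\{\mathbb E\,\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_0)+\log2\}/A. \tag{20}
$$

Call a subspace *$\nu$-flat* if $\|u\|_\infty^2\le\nu\|u\|^2$ on it. Call two subspaces *apart* if $|\langle u_1,u_2\rangle|\le\frac12\|u_1\|\|u_2\|$ for all $u_1$ in the first and $u_2$ in the second. In that case
$$
\|u_1+u_2\|^2\ge\tfrac12(\|u_1\|^2+\|u_2\|^2). \tag{21}
$$
Thus the sum of a $\nu_1$-flat and a $\nu_2$-flat subspace that are apart is $2(\nu_1+\nu_2)$-flat. By Assumption 1, $\operatorname{col}X$ is $p/(\kappa n)$-flat, and hence $d/(40n)$-flat. Likewise, $\operatorname{row}Z$ is $d/(40m)$-flat.

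### D.1 Lower Bounds for $\Delta\beta$ and $\Delta\Gamma$

Let $k_0=\lceil4m/d\rceil\le5m/d$, and let $v\in\{0,1\}^m$ indicate the first $k_0$ columns. Among the other columns, choose $s$ disjoint blocks of size $m_0=\lfloor m/(2s)\rfloor$. Let $\zeta\in\{0,1\}^m$ mark one uniformly random column in each block.

Two values of $\zeta$ in a ball of squared radius $s/4$ agree in at least $s/2$ blocks. Such a ball has mass at most $2^sm_0^{-s/2}\le e^{-s\ell_\beta/4}$ when $c_0$ is small. By (20), if the divergence is a small multiple of $s\ell_\beta$, every estimator has $\|\widehat\zeta-\zeta\|^2>s/4$ with probability at least $1/2$.

**First term.** Take $M=0$ and $\beta=te_1\zeta^\top$, with $t^2=c\ell_\beta/(\pi n)\le b^2$. The divergence from the zero model is at most $\pi nst^2/(2\sigma^2)$. The risk is therefore at least of order $st^2$.

**Second term.** Let $x$ be the first column of $X$. Let $\xi$ be uniform on $\{\pm1\}^n$ and independent of $\zeta$. Take
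$$
\beta=-te_1\zeta^\top,\qquad M=t(x+\xi)(v+\zeta)^\top,\qquad t^2=\frac c\pi\sqrt{\frac{d\,\ell_\beta}{nm}} .
$$
Assumption 5 gives $2t\le b$, so Assumption 1 holds.

We check Assumption 4. The vector $v+\zeta$ has between $4m/d$ and $10m/d$ ones. Its span is therefore $d/(4m)$-flat and apart from $\operatorname{row}Z$, which verifies the conditions on rows. By Markov's inequality, $\|P_X\xi\|^2\le n/4$ with probability at least $1-4p/n\ge0.9$. On this event the span of $\xi$ is apart from $\operatorname{col}X$, so $\mathcal U$ is $d/n$-flat. For $u\in\operatorname{col}X$ and real $\lambda$, (21) and $\|x\|\le\|\xi\|$ give
$$
\|u-\lambda(x+\xi)\|^2\ge\tfrac12\big(\|u-\lambda x\|^2+\|\lambda x\|^2\big)\ge\tfrac14\|u\|^2 .
$$
Hence Assumption 4 holds with probability at least $0.9$.

Here $\Theta=txv^\top+t\xi(v+\zeta)^\top$. Let $\mathbb P_\zeta$ be the law of the data with $\xi$ integrated out, and let $\mathbb P_0$ correspond to $\zeta=0$. Condition on $\Omega$, subtract $txv^\top$ and divide by $\sigma$. The rows are then independent. Each is an equal mixture of $\mathcal N(\pm(\mu_0+\mu_1),I)$, where $\mu_0$ and $\mu_1$ are the observed parts of $tv/\sigma$ and $t\zeta/\sigma$.

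Put $a_l=\|\mu_l\|^2$, and let $y_l$ be the inner product of the row with $\mu_l$. The likelihood ratio of the row is
$$
e^{-a_1/2}\,\frac{\cosh(y_0+y_1)}{\cosh y_0}=e^{-a_1/2}(\cosh y_1+\tanh y_0\,\sinh y_1).
$$
The vectors $\mu_0,\mu_1$ have disjoint supports. Under $\mathbb P_0$, therefore, $y_1\sim\mathcal N(0,a_1)$ is independent of $y_0$, and $\mathbb E\tanh^2y_0\le\min(1,a_0+a_0^2)\le2a_0$. The second moment of the ratio is thus at most $\cosh a_1+2a_0\sinh a_1$. The divergence of the row is at most the logarithm of this quantity, and hence at most $a_1^2/2+2a_0a_1$.

Average over $\Omega$, using $s\le k_0$ and $\pi k_0\ge1$:
$$
\mathrm{KL}(\mathbb P_\zeta\|\mathbb P_0)\le\frac{nt^4}{\sigma^4}\Big(\frac{\pi s+\pi^2s^2}2+2\pi^2k_0s\Big)\le\frac{15c^2}{\sigma^4}\,s\ell_\beta .
$$
With probability at least $0.4$, the parameter is therefore admissible and $\|\Delta\beta\|_F^2>st^2/4$. This proves the second term. Transposition gives the bound for $\Gamma$.

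For a fixed $\xi$ with $\|P_X\xi\|^2\le n/4$ and $t=b/2$, the same checks show that $(0,0,t(x+\xi)v^\top)$ and $(te_1v^\top,0,t\xi v^\top)$ satisfy Assumption 4. They give the same $\Theta$. This proves the non-identifiability for $s_\beta\ge k_0$ claimed in Remark 3.

### D.2 Lower Bound for $\Delta M$

By symmetry, let $n\ge m$. Let $\Xi$ be uniform on $\{\pm1\}^{n\times r}$. The singular value bounds for matrices with independent isotropic sub-Gaussian rows (Vershynin, 2018, Theorem 4.6.1) give, with probability at least $0.9$,
$$
\sigma_{\min}(\Xi)\ge\sqrt n-C\sqrt r\ge\sqrt{n/2},\qquad\|P_X\Xi\|_{\rm op}\le C\sqrt{p+r}\le\sqrt{n/8} .
$$
Then $\operatorname{col}\Xi$ is $2r/n$-flat and apart from $\operatorname{col}X$. Fix $\Xi'\in\{\pm1\}^{m\times r}$ with the corresponding properties relative to $Z$.

Take $\beta=0$ and $M=t\,\Xi\,\Xi'^\top$, with $t^2=c/(\pi m)$. By Hoeffding's inequality and Assumption 5, $\|M\|_\infty\le Ct\sqrt{r\ell}\le b$ with probability at least $0.9$. The parameter is thus admissible with probability at least $0.8$.

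The mean divergence from the zero model is at most $cnr/(2\sigma^2)$. A ball of squared radius $nr/4$ has mass at most $e^{-nr/8}$ under the law of $\Xi$. Given any $\widehat M$, put $\widehat\Xi=t^{-1}\widehat M\Xi'(\Xi'^\top\Xi')^{-1}$. By (20), with probability at least $1/2$,
$$
\|\Delta M\|_F^2\ge\tfrac12t^2m\|\widehat\Xi-\Xi\|_F^2\ge\frac{c\,nr}{8\pi} .
$$
This event and admissibility hold together with probability at least $0.3$. ∎

## Appendix E. Proof of Proposition 1

**Lower bounds.** Let the first row of $\beta$ have $s_\beta\wedge m$ entries equal to $b$, with all other entries of $\beta$ zero. The admissible triples $\pm(\beta,0,-X\beta)$ generate the same data. The risks for $\beta$ and $M$ are therefore at least $b^2(s_\beta\wedge m)$ and $\kappa b^2n(s_\beta\wedge m)$. Transposition gives the terms involving $s_\Gamma$.

For the remaining term, let $n\ge m$ and take Gaussian errors. Choose $r$ disjoint blocks of $\lfloor m/r\rfloor$ columns. Let $M$ equal $\pm t$ on each pair of a row and a block, where $t^2=c\{1\wedge r/(\pi m)\}$. Changing one sign gives divergence at most $2c/\sigma^2$. Assouad's lemma yields a risk of order at least $nmt^2\asymp nm\wedge(rN/\pi)$.

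**Upper bounds.** We have $\|\beta\|_F^2\le b^2s_\beta$ and $\|\beta\|_F^2\le\|X\beta\|_F^2/(\kappa n)\le b^2m/\kappa$. The same reasoning applies to $\Gamma$, and $\|M\|_F^2\le b^2nm$. These bounds cover the zero estimators.

Finally, let $\overline M$ minimize (1) with $\beta'=\Gamma'=0$ and $\|M'\|_\infty\le b$. Put $H=\overline M-M$ and $S=X\beta+\Gamma Z$, so that $\|S\|_F^2\le2b^2(ns_\beta+ms_\Gamma)$. As in Section A.1, $\|M+H\|_*-\|M\|_*\ge\|H\|_*-3\sqrt r\|H\|_F$. Also,
$$
\langle\Omega\circ S,H\rangle\le\|\Omega\circ S\|_F^2+\tfrac14\|\Omega\circ H\|_F^2 .
$$
Compare the objective at $\overline M$ and $M$, and apply Lemmas 1 and 2 with $\Phi=C\sqrt{\pi N}\|H\|_*$. For $C_1$ large,
$$
\tfrac14\pi_{\min}\|H\|_F^2\le\|\Omega\circ S\|_F^2+3\lambda_m\sqrt r\|H\|_F+\mathcal R .
$$
Taking expectations gives $\mathbb E\|H\|_F^2\lesssim rN/\pi+ns_\beta+ms_\Gamma$. ∎

## References

- Agarwal, A., Choi, J. and Yuan, M. (2026). Flexible matrix estimation with side information. arXiv:2603.24833.
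- Agarwal, A., Negahban, S. and Wainwright, M. (2012). Noisy matrix decomposition via convex relaxation. *Ann. Statist.* 40.
- Arkhangelsky, D., Athey, S., Hirshberg, D., Imbens, G. and Wager, S. (2021). Synthetic difference-in-differences. *Amer. Econ. Rev.* 111.
- Armstrong, T., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.
- Bandeira, A. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- Cai, T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces. *Ann. Statist.* 46.
- Chandrasekaran, V., Sanghavi, S., Parrilo, P. and Willsky, A. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optim.* 21.
- Duchi, J. and Wainwright, M. (2013). Distance-based and continuum Fano inequalities. arXiv:1311.2669.
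- Fouda, K., Labbe, A. and Oualkacha, K. (2026). Incomplete matrix regression. arXiv:2606.26325.
- Imbens, G., Kallus, N. and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions. arXiv:2108.03849.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.
- Klopp, O. (2015). Matrix completion by singular value thresholding: sharp bounds. *Electron. J. Stat.* 9.
- Klopp, O., Lounici, K. and Tsybakov, A. (2017). Robust matrix completion. *Probab. Theory Related Fields* 169.
- Liu, D. and Weng, H. (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.
- Ma, S., Niu, P., Zhang, Y. and Zhu, Y. (2025). Statistical inference for noisy matrix completion incorporating auxiliary information. *J. Amer. Statist. Assoc.* 120.
- Mao, X., Chen, S. and Wong, R. (2019). Matrix completion with covariate information. *J. Amer. Statist. Assoc.* 114.
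- Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4.
- Robin, G., Wai, H., Josse, J., Klopp, O. and Moulines, É. (2018). Low-rank interaction with sparse additive effects model for large data frames. *NeurIPS*.
- Sun, Y., Zhang, N. and Owen, A. (2012). Multiple hypothesis testing adjusted for latent variables. *Ann. Appl. Stat.* 6.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Wang, J., Zhao, Q., Hastie, T. and Owen, A. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* 45.
- Xu, H., Caramanis, C. and Sanghavi, S. (2012). Robust PCA via outlier pursuit. *IEEE Trans. Inform. Theory* 58.
- Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
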